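# A NOTE ON THE PRICE OF HEAVY TAILS IN REGULARIZED STOCHASTIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Gordienko and Gryazin analysed Tikhonov's regularization for data with a moment of order $\beta\ge3$, using a rate exponent $\alpha<\frac12-\frac1\beta$. We determine how far these restrictions can be relaxed by any method that returns a feasible decision. Costs are nonnegative, and the minimum is assumed to be attained.

1. When can one method have error $O(qn^{-\alpha})$ on bounded data, where $q$ is the size of a solution, and be consistent under every law with a finite $\beta$-th moment? For Lipschitz problems with $d$-dimensional data and $\alpha<1/d$, the sharp worst-case condition is $\alpha\le1-1/\beta$. For finite-dimensional convex programs whose Lipschitz modulus grows at most linearly in the data, and $\alpha\le1/2$, it is $\alpha\le2-2/\beta$. For these programs the rate $n^{-1/2}$ thus costs exactly a moment of order $4/3$. The lower bound uses three variables; with two, a first moment suffices.
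2. Which tail conditions allow consistency alone in all Lipschitz problems? Exactly those that imply one fixed superlinear moment. In particular, for a stochastic linear program in three variables, no method is consistent under all integrable laws.

*Keywords:* stochastic programming, Tikhonov's regularization, heavy tails, universal consistency, lower bounds

*Classification:* 90C15

## 1. PROBLEM SETTING

Let $W=(X,Y)$ be a random vector in $\mathbb R^k\times\mathbb R^m$ with unknown law $P$. Put $d=k+m$ and $|W|=|X|+|Y|$, with Euclidean norms on the right. A decision $f\in F$ has cost $\ell(f,W)\ge0$. For a finite measure $\mu$ write
$$R_\mu(f):=\int\ell(f,w)\,\mu(dw).$$
Let $P_n$ be the empirical measure of independent copies $W_1,\dots,W_n$ of $W$, and put $R=R_P$, $R_n=R_{P_n}$. We call $P$ *admissible* if $E|W|<\infty$ and
$$R^*:=\inf_{f\in F}R(f)=R(f_*)\quad\text{for some }f_*\in F.\tag{1}$$
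A *rule* is a sequence of decisions $f_n\in F$ depending measurably on $W_1,\dots,W_n$ and, possibly, on an independent randomization. It is *consistent* at $P$ if $R(f_n)\to R^*$ in probability.

Minimizing $R_n$ is consistent, under continuity and integrability conditions, when the decision set is compact, but not in general (see [1]). For finite-dimensional convex programs it is enough that the solution set be nonempty and bounded [10, Chapter 5]. Gordienko and Gryazin [7] dispense with compactness by penalizing the Lipschitz norm of $f$. They assume $E|W|^\beta<\infty$ with $\beta\ge3$, and their regularization parameter and error bound contain a term $n^{-\alpha}$ with
$$0<\alpha<\tfrac12-\tfrac1\beta.\tag{2}$$

Thus the user must decide in advance how heavy the tails may be. Protection against heavier tails then weakens the guarantee even if the data turn out to be bounded. One might hope to avoid this by choosing the parameter from the sample, or by using another method. We show that this is impossible, and we find the exact conditions that replace (2).

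## 2. ASSUMPTIONS AND EXAMPLES

We work under one of two alternative assumptions, each with its own penalty $V$. The first is the setting of [7] without the moment condition.

**Assumption 1** (Lipschitz problem). $F$ is a set of maps $\mathbb R^k\to\mathbb R^m$ with finite Lipschitz constants $\|f\|_L$, and $\ell(f,w)=\mathcal L(y,f(x))$, where $\mathcal L\ge0$ and
$$|\mathcal L(y,z)-\mathcal L(y',z')|\le L(|y-y'|+|z-z'|).$$
Here $V(f):=L\max\{1,\|f\|_L\}$.

**Assumption 2** (convex program in $s$ variables). $F\subset\mathbb R^s$ is closed and convex, and decisions are also denoted by $\theta$. The function $\ell:\mathbb R^s\times\mathbb R^d\to[0,\infty)$ is measurable and convex in $\theta$. With $\Lambda(w):=L(1+|w|)$,
$$\ell(0,w)\le\Lambda(w),\qquad|\ell(\theta,w)-\ell(\theta',w)|\le\Lambda(w)|\theta-\theta'|.$$
Here $V(\theta):=\max\{1,|\theta|\}$.

**Example 1.** Let $k=3$, $m=1$, $\mathcal L(y,z)=(y-z)_+$, and let $F$ consist of all linear functions. The problem is a stochastic linear program with simple recourse:
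$$\min_{\theta\in\mathbb R^3}E\,(Y-\langle\theta,X\rangle)_+ .$$
Both assumptions hold with $L=1$, and the two penalties coincide.

**Example 2.** Let $k=m=1$, $\mathcal L(y,z)=|y-z|$, and let $F$ consist of all convex Lipschitz functions on $\mathbb R$. This is convex regression with absolute loss. Assumption 1 holds with $L=1$.

## 3. REGULARIZATION

As in [7], *Tikhonov's rule* with parameters $\alpha_n>0$ is any rule satisfying
$$R_n(f_n)+\alpha_nV(f_n)\le\inf_{f\in F}\,[R_n(f)+\alpha_nV(f)]+\alpha_nh_n,\tag{3}$$
where $h_n\ge0$ and $Eh_n\le h_*$ for a fixed constant $h_*$. We allow $\alpha_n$ to depend on the sample. In both examples such a rule exists with $h_n=1$: take the first suitable element in a list of rational vectors, or of finite maxima of rational affine functions.

The next definition retains the form of the bound in [7], but requires it only for bounded data.

**Definition 1.** A rule has *order* $\alpha$ if for each $r$ there are $C$ and $n_0$ such that
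$$\mathbb P\big(R(f_n)-R^*>C\,V(f_*)\,n^{-\alpha}\big)\le\tfrac14\tag{4}$$
for all $n\ge n_0$, all admissible laws with $|W|\le r$, and all their minimizers $f_*$.

For a measure $\nu$ on $[0,\infty)$ let $\bar\nu(t):=\nu((t,\infty))$.

**Definition 2.** A *tail condition* is a nonempty set $\mathcal T$ of laws on $[0,\infty)$ with finite means and the following property: if $\nu\in\mathcal T$ and a law $\mu$ satisfies $\bar\mu(t)\le\bar\nu(t)$ for all large $t$, then $\mu\in\mathcal T$. We say that $P$ *obeys* $\mathcal T$ if the law of $|W|$ belongs to $\mathcal T$.

We study two problems.

(1) For which $\alpha$ and $\beta$ is there a rule of order $\alpha$ that is consistent at every admissible law with $E|W|^\beta<\infty$?

(2) For which $\mathcal T$ is there a rule that is consistent at every admissible law obeying $\mathcal T$?

The closest lower bound known to us is Theorem 3 of Carmon and Hinder [4]. Using one rare large observation, they show that not knowing both the Lipschitz constant and the size of the solution has a polynomial price. (With a known Lipschitz constant, norm regularization adapts to the size of the solution [9].) Their examples are one-dimensional and change with $n$, so they do not exclude consistency. We need a single law that defeats the rule infinitely often. By Theorem 1(c) below, this requires at least three variables under Assumption 2.

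Hiding mass in the tail goes back to Bahadur and Savage [2]. Dembo and Peres [5] showed that a first moment and a moment of order $\beta>1$ behave differently in testing hypotheses about a mean. Our construction uses the same general device of repeated unobserved perturbations. Impossibility results for general unbounded metric losses appear in [12]. Problem (2) is a counterpart of Bakushinskii's theorem [3] that deterministic ill-posed equations cannot be regularized without knowing the noise level. For linear equations, repeated measurements with finite variance remove that obstacle [8].

## 4. TIKHONOV'S RULE UNDER WEAK MOMENT CONDITIONS

Let $\varkappa(P,P_n)$ be the Kantorovich distance, that is, the supremum of $|\int\phi\,d(P_n-P)|$ over 1-Lipschitz functions $\phi$. Put $\gamma_n:=n^{-1/d}\log(1+n)$. We use two consequences of Theorem 1 in [6].

**Proposition 1.** If $|W|\le r$, then $E\varkappa(P,P_n)\le C_d\,r\gamma_n$. If $1<\beta<d/(d-1)$, then
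$$E\varkappa(P,P_n)\le C_{d,\beta}\,(E|W|^\beta)^{1/\beta}\,n^{1/\beta-1}.$$

Let $B_n:=\big(\frac1n\sum_{i\le n}(1+|W_i|)^2\big)^{1/2}$, and choose
$$\alpha_n:=\begin{cases}n^{-\alpha},&0<\alpha<\frac12,\\ \min\{KB_nn^{-1/2},\,n^{-1/4}\},&\alpha=\frac12.\end{cases}\tag{5}$$
The second line is used only under Assumption 2. There $K:=\max\{1,32C_sL\}$, with $C_s$ from Lemma 1 below. In both cases $n^{-\alpha}\le\alpha_n\to0$.

**Theorem 1.** Let $\beta\ge1$ and $0<\alpha\le\frac12$. In each of the following cases, the rule (3), (5) has order $\alpha$ and is consistent at every admissible law with $E|W|^\beta<\infty$:

(a) Assumption 1 holds, $\alpha<1/d$ and $\alpha\le1-1/\beta$;

(b) Assumption 2 holds and $\alpha\le2-2/\beta$;

(c) Assumption 2 holds and $s\le2$.

In case (c), consistency holds for any positive parameters $\alpha_n$ that tend to zero in probability.

**Remark 1.** For $k=m=1$ and $\beta=3$, condition (2) allows $\alpha<1/6$. Part (a) allows every $\alpha<1/2$ already for $\beta=2$. Note that the theorem asserts the rate for bounded data, and consistency for heavy-tailed data.

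**Remark 2.** In (b) the parameter may be much smaller than the sampling error $\Delta_n$ defined below. What matters is its size relative to the square of the error. This resembles the classical condition for quadratic regularization [11], although our penalty is linear and the cost need not be smooth.

Under Assumption 1 put $\Delta_n:=\varkappa(P,P_n)$. Under Assumption 2 put
$$\Delta_n:=\sup_{\theta\in\mathbb R^s}|R_n(\theta)-R(\theta)|/V(\theta).$$
In both cases $|R_n-R|\le\Delta_nV$ on $F$. Comparing $f_n$ with $f_*$ in (3) gives the basic inequality of [7]: with $q:=V(f_*)$,
$$R(f_n)-R^*\le\alpha_n(q+h_n)+q\Delta_n+(\Delta_n-\alpha_n)V(f_n).\tag{6}$$

**Lemma 1.** Under Assumption 2, $E\Delta_n\le C_sL\,n^{-1/2}EB_n$. If $E|W|^\beta<\infty$ with $1\le\beta<2$, then $E\Delta_n=o(n^{1/\beta-1})$.

P r o o f. Let $\mathcal G$ consist of $\ell(0,\cdot)$ and the functions
$$g_{e,t}:=\frac{\ell(te,\cdot)-\ell(0,\cdot)}t,\qquad|e|=1,\ t>0.$$
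This class has envelope $\Lambda$, and $\Delta_n\le2\sup_{g\in\mathcal G}|\int g\,d(P_n-P)|$. Moreover $|g_{e,t}-g_{e',t}|\le\Lambda|e-e'|$, and $g_{e,t}$ is nondecreasing in $t$. Hence, for a finitely supported law $Q$ and $t<t'$,
$$\int(g_{e,t'}-g_{e,t})^2dQ\le2\int\Lambda g_{e,t'}\,dQ-2\int\Lambda g_{e,t}\,dQ.$$
Both integrals on the right have modulus at most $\|\Lambda\|_{L^2(Q)}^2$. So for fixed $e$, the functions $g_{e,t}$ are covered by $O(\varepsilon^{-2})$ balls of radius $\varepsilon\|\Lambda\|_{L^2(Q)}$ in $L^2(Q)$. Using a net on the sphere, we cover $\mathcal G$ by $N(\varepsilon)\le(C/\varepsilon)^{s+2}$ such balls. The maximal inequality [13, Theorem 2.14.1] states that
$$E\sup_{g\in\mathcal G}\Big|\int g\,d(P_n-P)\Big|\le\frac C{\sqrt n}\,E\|\Lambda\|_{L^2(P_n)}\int_0^1\sqrt{1+\log N(\varepsilon)}\,d\varepsilon .$$
This proves the first claim.

Put $\xi=1+|W|$ and split the sum in $B_n$ at level $t$. Since the $\ell^2$ norm is at most the $\ell^\beta$ norm, Jensen's inequality gives
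$$n^{-1/2}EB_n\le tn^{-1/2}+n^{1/\beta-1}\big(E\xi^\beta1_{\{\xi>t\}}\big)^{1/\beta}.$$
As $t$ is arbitrary, the second claim follows. □

**Lemma 2.** Let Assumption 2 hold and $E|W|<\infty$. There is a subspace $H\subset\mathbb R^s$ such that the functions
$$\bar\ell(\theta,w):=\inf_{h\in H}\ell(\theta+h,w),\qquad\bar R(\theta):=E\bar\ell(\theta,W)$$
satisfy $\inf\bar R=\inf_{\mathbb R^s}R$, and $\bar R(u)\ge c|u|-c'$ on $H^\perp$ for some $c,c'>0$. If $\dim H=1$, then $H$ contains a unit vector $e$ such that $R(\theta+te)$ is nonincreasing in $t$ and tends to $\bar R(\theta)$, for every $\theta$.

P r o o f. For every subspace $H$, the function $\bar\ell$ again satisfies the conditions imposed on $\ell$ in Assumption 2. Start with $H=\{0\}$. If $\bar R$ has bounded sublevel sets in $H^\perp$, convexity gives the linear lower bound, and we stop.

Otherwise a sublevel set contains a ray with unit direction $e\in H^\perp$. The limit
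$$\zeta(w):=\lim_{t\to\infty}\bar\ell(\theta+te,w)/t\ge0$$
exists by convexity, and does not depend on $\theta$ by the Lipschitz condition. Dominated convergence gives $E\zeta(W)=0$. Thus $\zeta(W)=0$ almost surely, and then $\bar\ell(\theta+te,W)$ is nonincreasing in $t$ for every $\theta$. By dominated convergence again,
$$E\inf_t\bar\ell(\theta+te,W)=\lim_{t\to\infty}\bar R(\theta+te).$$
So replacing $H$ by $H+\mathbb Re$ preserves $\inf\bar R$. The procedure ends after at most $s$ steps. Its first step gives the last assertion. □

P r o o f  o f  T h e o r e m 1. *The order.* Let $|W|\le r$. We claim that $\mathbb P(\Delta_n>\alpha_n)\le1/8$ for all $n\ge n_0(r)$.

For $\alpha<1/2$ this follows from Markov's inequality and Proposition 1 or Lemma 1. For $\alpha=1/2$ put $B^2:=E(1+|W|)^2$. Lemma 1 gives $\mathbb P(\Delta_n>16C_sLBn^{-1/2})\le1/16$. For $n\ge n_0(r)$, the minimum in (5) equals its first term, and $\mathbb P(B_n<B/2)\le1/16$ by Chebyshev's inequality. This proves the claim.

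Also $\mathbb P(h_n>8h_*)\le1/8$. By (6), with probability at least $3/4$,
$$R(f_n)-R^*\le\alpha_n(2q+8h_*).$$
Since $\alpha_n\le C(r)n^{-\alpha}$ and $q\ge\min\{1,L\}$, we obtain (4).

*Consistency in (a).* Lowering $\beta$ if necessary, assume $\alpha=1-1/\beta$. Then $1<\beta<d/(d-1)$. For any function $\phi$,
$$\phi(W)=\phi(W1_{\{|W|\le t\}})+\phi(W1_{\{|W|>t\}})-\phi(0).\tag{7}$$
Applying Proposition 1 to the two truncated vectors, we get
$$E\Delta_n\le Ct\gamma_n+C\big(E|W|^\beta1_{\{|W|>t\}}\big)^{1/\beta}n^{-\alpha}.$$
Hence $E\Delta_n=o(\alpha_n)$, and (6) gives consistency.

*A common step for (b) and (c).* Replace $\ell(\theta,w)$ by $\ell(\theta,w)+\Lambda(w)\operatorname{dist}(\theta,F)$. This changes nothing on $F$ and preserves Assumption 2 with a larger constant. Projection onto $F$ does not increase the new cost, so now $R^*=\min_{\mathbb R^s}R$.

Take $H$ from Lemma 2, and define $\bar\Delta_n$ as $\Delta_n$ with $\bar\ell$ in place of $\ell$. Lemma 1 applies to both, so both tend to zero in probability. Write $\theta_n=f_n$, and let $u_n$ be its projection onto $H^\perp$. Since $\bar\ell(u_n,\cdot)\le\ell(\theta_n,\cdot)$, inequality (3) gives
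$$\bar R(u_n)-R^*+\alpha_nV(\theta_n)\le\bar\Delta_nV(u_n)+q\Delta_n+\alpha_n(q+h_n).$$
The linear growth of $\bar R$ implies that $u_n$ is bounded in probability. As $\bar R\ge R^*$, it follows that
$$\bar R(u_n)\xrightarrow{\ \mathbb P\ }R^*,\qquad V(\theta_n)\le q+h_n+\frac{q\Delta_n+\bar\Delta_nV(u_n)}{\alpha_n}.\tag{8}$$
On the other hand, (6) yields
$$R(\theta_n)-R^*\le\Delta_nV(\theta_n)+o_{\mathbb P}(1).\tag{9}$$

*Consistency in (b).* Lemma 1, used with the moment $2/(2-\alpha)\le\beta$, shows that $\Delta_n$ and $\bar\Delta_n$ are $o_{\mathbb P}(n^{-\alpha/2})$. Since $\alpha_n\ge n^{-\alpha}$, (8) gives $\Delta_nV(\theta_n)\to0$ in probability. Now apply (9).

*Consistency in (c).* If $H=\{0\}$, then $\theta_n=u_n$ is bounded in probability, and (9) applies.

If $H=\mathbb R^s$, then $E\ell(f_*,W)=E\inf_\theta\ell(\theta,W)$. Thus $f_*$ minimizes $R_n$ almost surely. By (3), $V(\theta_n)\le q+h_n$, and (9) applies again.

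The remaining case is $H=\mathbb Re$. Write $\theta_n=u_n+t_ne$. If $R(te)$ is constant in $t$, then the convex Lipschitz function $R$ is bounded, hence constant, on every line parallel to $e$. Then $R=\bar R$, and (8) finishes the proof.

Otherwise $R(te)$ grows at least linearly as $t\to-\infty$. Since $R$ is Lipschitz and $u_n$ is bounded in probability, (9) shows that the negative part of $t_n$ is bounded in probability. Given $\varepsilon>0$, choose $A$ such that $|u_n|\le A$ and $t_n\ge-A$ with probability at least $1-\varepsilon$ for all large $n$. By Dini's theorem there is $T>0$ with
$$R(u+Te)\le\bar R(u)+\varepsilon\quad\text{for }|u|\le A.$$
On the event just described, either $t_n\le T$, and (9) bounds $R(\theta_n)-R^*$ by $o_{\mathbb P}(1)$; or $t_n>T$, and $R(\theta_n)\le\bar R(u_n)+\varepsilon$. Together with (8), this proves consistency. □

## 5. LOWER BOUNDS FOR ARBITRARY RULES

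In Examples 1 and 2, we say that a rule *breaks down* at an admissible law $P$ if $Y\in\{0,1\}$, the decision $f=0$ is optimal, and there are $n_1<n_2<\cdots$ such that
$$\mathbb P\big(R(f_{n_j})\ge j\big)\ge\tfrac12,\qquad j=1,2,\dots\tag{10}$$
Here $R^*\le1$, so the rule is not consistent at $P$.

**Theorem 2.** Let $\beta\ge1$ and $0<\alpha\le\frac12$. Suppose that $\alpha>2-2/\beta$ in Example 1, or that $\alpha>1-1/\beta$ in Example 2. Then every rule of order $\alpha$ breaks down at some law with $E|W|^\beta<\infty$.

**Theorem 3.** For a tail condition $\mathcal T$ the following are equivalent.

(i) There is a convex function $\psi\ge0$ with $\psi(t)/t\to\infty$ such that $\int\psi\,d\nu<\infty$ for all $\nu\in\mathcal T$.

(ii) For each $d$ there are deterministic parameters $\alpha_n$ for which Tikhonov's rule is consistent in every problem satisfying Assumption 1, at every admissible law obeying $\mathcal T$.

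(iii) In Example 1, some rule is consistent at every admissible law obeying $\mathcal T$.

(iv) In Example 2, some rule is consistent at every admissible law obeying $\mathcal T$.

**Remark 3.** Adding unused coordinates extends Example 1 to every $s\ge3$, and Example 2 to every $k$ and $m$. So the moment conditions in Theorem 1(a), (b) are sharp, as is the restriction $s\le2$ in (c). In Example 1, order $1/2$ is compatible with consistency under $\beta$-th moments if and only if $\beta\ge4/3$.

**Remark 4.** The condition $E|W|\log(1+|W|)<\infty$ satisfies (i). The condition $E|W|<\infty$ does not: given $\psi$, put masses $2^{-i}/t_i$ at points $t_i\ge1$ with $\psi(t_i)\ge2^it_i$, and the rest at zero. So a first moment makes all risks finite in both examples, but admits no universally consistent rule.

The proofs alternate two perturbations of the law. The first is visible and offers a small reward for a decision of size $M$. The second is too rare to be observed. It punishes that decision and cancels the reward, so that $0$ is optimal again. In Example 1 we make the reward of order $1/M$ so that it can be cancelled, and this doubles the exponent.

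Put $\chi=2$ in Example 1 and $\chi=1$ in Example 2. Call a measure *rational* if it consists of finitely many atoms with rational positions and masses. Its total mass is denoted by $\|\mu\|$.

**Lemma 3.** In each example there is a countable set of *states* with the following properties. A state $S$ has constants $r_S,K_S\ge1$ and a rational measure $\mu_S$ such that $0$ minimizes $R_{\mu_S}$. For some state, $\mu_S=0$. For every $S$, rational $p\in(0,1]$ and integer $M\ge r_S$, there is a rational measure $\kappa$ on $\{|w|\le r_S\}$ with $\|\kappa\|\le p$ such that:

(A) Some minimizer $g$ of $R_{\mu_S}$ satisfies $R_\kappa(g)=0$, $g(0)=0$ and $V(g)\le2M$.

(B) Let $j\ge1$. Suppose that a random decision $f$ and a rational measure $\sigma$ on $(0,\infty)$ satisfy
$$\mathbb P\big(R_\kappa(f)\le\tfrac14pM^{1-\chi}\big)\ge\tfrac34,\tag{11}$$
$$M\int(t-r_S)_+\,\sigma(dt)\ge K_S\,j.\tag{12}$$
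Then there is a nonrandom measure $\tau$ such that $\mu_S+\kappa+\tau$ is the measure of a state, and
$$\|\tau\|\le\|\sigma\|,\qquad\tau(|w|>t)\le\bar\sigma(t)\ \ (t\ge0),\qquad\mathbb P(R_\tau(f)\ge j)\ge\tfrac58 .$$

All atoms of $\kappa$ and $\tau$ have $y\in\{0,1\}$.

P r o o f. *Example 1.* Write $\theta=(u,v,z)$. For an integer $N\ge2$ and an interval $I=[a,b]\subset[0,1]$ with rational $a<b$, put
$$D(N,I):=\{0\le u\le1,\ \ v\ge Nu,\ \ av\le z\le bv\}.$$
This set contains $0$. A state is a triple $(\mu,N,I)$, with $\mu$ rational, such that every point of $D(N,I)$ minimizes $R_\mu$. Set $r_S=N$ and $K_S=288/|I|$.

Let $\kappa$ give mass $p/(2M)$ to each of the points $((1,0,0),1)$ and $((-1,1/M,0),0)$. Then
$$R_\kappa(\theta)=\frac p{2M}\big[(1-u)_++(u-v/M)_+\big]\ge\frac p{2M}\Big(1-\frac vM\Big).\tag{13}$$
The decision $g=(1,M,aM)\in D(N,I)$ proves (A).

For (B), let $(u,v,z)$ be the random decision. Divide $I$ into eight equal intervals. The interior $J$ of one of them satisfies $\mathbb P(v>0,\ z/v\in J)\le1/8$. Let $I'=[a',b']$ be the closed middle third of $J$. By (11) and (13), with probability at least $5/8$,
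$$v\ge M/2\quad\text{and}\quad\operatorname{dist}(z/v,I')\ge|I|/24.\tag{14}$$

Put $A:=\frac16\int t\,d\sigma$ and $\lambda:=p/(2MA)$. By (12), $MA\ge48j/|I|$, so $\lambda\le1$. Let $\sigma_i$ be the image of $\sigma$ under $t\mapsto(te_i/2,\,0)$, where
$$e_1=(-1,0,0),\qquad e_2=(0,-a',1),\qquad e_3=(0,b',-1).$$
The rational measure $\tau:=\frac13(\lambda\sigma_1+\sigma_2+\sigma_3)$ satisfies the required mass and tail bounds, and
$$R_\tau(\theta)=\frac p{2M}u_++A\big[(a'v-z)_++(z-b'v)_+\big].$$
On the event (14) this is at least $MA|I|/48\ge j$.

Finally, $R_{\kappa+\tau}\ge p/(2M)$ everywhere, because $(1-u)_++u_+\ge1$. Equality holds on $D(M,I')$, which is contained in $D(N,I)$. Hence $(\mu+\kappa+\tau,M,I')$ is a state.

*Example 2.* A state is a pair $(\mu,b)$, where $b\ge1$ is an integer, $\mu$ is a rational measure on $\{x\le b\}$, and $0$ minimizes $R_\mu$. Set $r_S=b+2$ and $K_S=2$. Let $\kappa$ give mass $p/2$ to each of $(b,0)$ and $(b+1/M,1)$. The function $g(x)=M(x-b)_+$ proves (A).

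For $f\in F$ put $\varrho(f):=\big(f(b+1/M)-|f(b)|\big)_+$. The triangle inequality and convexity give, respectively,
$$R_\kappa(f)\ge\frac p2(1-\varrho(f)),\qquad|f(x)|\ge M\varrho(f)(x-r_S)_+ .$$
Let $\tau$ be the image of $\sigma$ under $t\mapsto(t,0)$. By (12), $R_\tau(f)\ge2j\varrho(f)$. On the event in (11) we have $\varrho(f)\ge1/2$, so $R_\tau(f)\ge j$.

Moreover, $R_{\kappa+\tau}(f)\ge p/2=R_{\kappa+\tau}(0)$ for every $f\in F$. So $(\mu+\kappa+\tau,b')$ is a state for any sufficiently large integer $b'$. □

For $\|\mu\|\le1$, let $[\mu]$ be the law obtained by placing the missing mass at the origin. Consider the countably many pairs $(S,p)$ with $\|\mu_S\|+p\le1$. By (A), the law $Q=[\mu_S+\kappa]$ is admissible, $g$ is optimal for it, and
$$R_Q(f)-R_Q(g)\ge R_\kappa(f),\qquad f\in F.\tag{15}$$
Given a rule, let $M_{S,p}(n)$ be the largest integer $M\in[r_S,n]$ such that $f_n$ satisfies (11) when the sample is drawn from the corresponding $Q$. Put $M_{S,p}(n)=0$ if there is none.

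For a law $\nu$ on $[0,\infty)$ define
$$\omega_\nu(n):=\int_0^\infty\min\{1/n,\bar\nu(t)\}\,dt .$$
This is the part of the mean contributed by the upper tail of probability $1/n$.

**Proposition 2.** Let $\nu$ have finite mean and unbounded support. Suppose that
$$\limsup_{n\to\infty}M_{S,p}(n)\,\omega_\nu(n)=\infty\quad\text{for every pair }(S,p).$$
Then the rule breaks down at a law $P$ with $P(|W|>t)\le\bar\nu(t)$ for all $t\ge0$.

P r o o f. Put $\varepsilon_j=2^{-j-4}$ and $n_0=1$, and let $S_0$ be a state with zero measure. Suppose that $n_{j-1}$ and $S=S_{j-1}$ have been chosen, with $\|\mu_S\|\le2\sum_{i<j}\varepsilon_i$. Fix a rational number
$$0<p\le\varepsilon_j\min\{1/n_{j-1},\ \bar\nu(r_S)\}.$$
For each $n$, approximation from below by nonincreasing step functions gives a rational measure $\sigma$ on $(0,\infty)$ with
$$\bar\sigma(t)\le\varepsilon_j\min\{1/n,\bar\nu(t)\}\quad(t\ge0),\qquad\int t\,d\sigma\ge\tfrac12\varepsilon_j\omega_\nu(n).$$
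For $M=M_{S,p}(n)\le n$, the left side of (12) is at least $\varepsilon_j\big(\frac12M\omega_\nu(n)-r_S\big)$. So (12) holds for some $n=n_j>n_{j-1}$.

Let $\kappa_j$ be the corresponding measure $\kappa$, and put $Q_j:=[\mu_S+\kappa_j]$. Apply (B) to $f_{n_j}$ under $Q_j$. We obtain a measure $\tau_j$ and a state $S_j$ with measure $\mu_S+\kappa_j+\tau_j$. This completes the inductive step.

Let
$$P:=\Big[\sum_{j\ge1}(\kappa_j+\tau_j)\Big].$$
Each of $\kappa_j$ and $\tau_j$ gives mass at most $\varepsilon_j\bar\nu(t)$ to $\{|w|>t\}$, which proves the tail bound. The decision $0$ is optimal for every partial sum and has zero cost at the origin. By monotone convergence it is optimal for $P$.

The total variation distance between $P$ and $Q_j$ is at most
$$\|\tau_j\|+\sum_{i>j}(\|\kappa_i\|+\|\tau_i\|)\le\frac2{n_j}\sum_{i\ge1}\varepsilon_i=\frac1{8n_j}.$$
Hence the laws of samples of size $n_j$ differ by at most $1/8$. Since $R\ge R_{\tau_j}$, the probability in (10) is at least $5/8-1/8$. □

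P r o o f  o f  T h e o r e m 2. Choose $\beta'>\beta$ with $\alpha>\chi(1-1/\beta')$, and let $\bar\nu(t)=\min\{1,t^{-\beta'}\}$. This law has a finite $\beta$-th moment, and $\omega_\nu(n)\ge n^{1/\beta'-1}$.

For fixed $(S,p)$, the laws $[\mu_S+\kappa]$ are supported in one ball, whatever $M$ is. By (4), (A) and (15), there are $C$ and $n_0$, independent of $M$, such that for $n\ge n_0$
$$\mathbb P\big(R_\kappa(f_n)\le2CMn^{-\alpha}\big)\ge\tfrac34 .$$
Thus (11) holds whenever $M\ge r_S$ and $M^\chi\le pn^\alpha/(8C)$. Consequently $M_{S,p}(n)\ge cn^{\alpha/\chi}$ for large $n$, with $c=c(S,p)>0$. So $M_{S,p}(n)\omega_\nu(n)\to\infty$, and Proposition 2 applies. □

P r o o f  o f  T h e o r e m 3. Assume (i). By (7) and Proposition 1,
$$E\Delta_n\le Ct\gamma_n+2E|W|1_{\{|W|>t\}}.$$
Take $t=t_n:=\gamma_n^{-1/2}$. For each law obeying $\mathcal T$ we get $E\Delta_n=O(b_n)$, where
$$b_n:=\gamma_n^{1/2}+\sup_{t\ge t_n}\frac t{1+\psi(t)}\longrightarrow0.$$
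By (6), the choice $\alpha_n=b_n^{1/2}$ proves (ii). Clearly (ii) implies (iii) and (iv).

Now assume (iii) or (iv), and fix the consistent rule. All bounded laws obey $\mathcal T$. By (15), for fixed $S,p,M$, condition (11) holds for all large $n$. Thus $M_{S,p}(n)\to\infty$ for every pair $(S,p)$. There are countably many pairs, so a diagonal argument gives one sequence $M(n)\to\infty$ that is eventually below each $M_{S,p}(n)$.

The rule does not break down at any law obeying $\mathcal T$. By Proposition 2, every $\nu\in\mathcal T$ with unbounded support therefore satisfies $\omega_\nu(n)=O(1/M(n))$. Since $n\bar\nu(n)\to0$, for large $n$ we have
$$\int(t-n)_+\,\nu(dt)=\int_n^\infty\bar\nu(t)\,dt\le\omega_\nu(n).$$
Choose $N_1<N_2<\cdots$ with $M(N_i)\ge2^i$, and put
$$\psi(t):=\sum_{i\ge1}(t-N_i)_+ .$$
This function is finite and convex, and $\psi(t)/t\to\infty$. The preceding bounds make it integrable for every $\nu\in\mathcal T$ with unbounded support. For bounded support this is automatic. Hence (i) holds. □

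**Example 3** (*continuation of Example 1*). Attainment of the minimum cannot be dropped from Theorem 1(c). Delete the variable $u$ and use the loss $\log(1+\exp(y-\langle\theta,x\rangle))$, where $\theta=(v,z)\in\mathbb R^2$. For $Y=0$ this is logistic regression, with $X$ the covariate vector multiplied by its label $\pm1$.

Let a state be a pair $(\mu,I)$, with $I$ as before and $\mu$ rational, whose atoms have the form $(x,0)$ with $x_1+cx_2>0$ for every $c$ in the interior of $I$. Take $\chi=1$, $r_S=1$ and $K_S=288/|I|$. Let $\kappa$ have mass $p$ at $((1/M,0),0)$.

For such $c$, we have $R_{\mu+\kappa}(t,tc)\to0$ as $t\to\infty$, and the cost at the origin is constant. So the excess risk under $[\mu+\kappa]$ is at least $R_\kappa$, as in (15). The inequality $R_\kappa(\theta)\le p/4$ forces $v\ge M/2$. Choose $I'$ as in Lemma 3, and let $\tau=(\sigma_2+\sigma_3)/3$ with the first coordinate deleted. Then $(\mu+\kappa+\tau,I')$ is a state, and (B) holds because $\log(1+\exp t)\ge t_+$.

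The proof of Proposition 2 now gives (10), without the assertion that $0$ is optimal, and the proof that (iii) implies (i) is unchanged. By Remark 4, no rule for logistic regression with two coefficients satisfies $R(\theta_n)\to\inf R$ in probability for all laws with $E|X|<\infty$.
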